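\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{topsep=1mm,noitemsep}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\fd}{\operatorname{fd}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\obj}{\operatorname{obj}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{cpf}[1][]
{\begin{trivlist} \item[] {\em #1.}}
{\hfill$\diamond$ \end{trivlist}}

\begin{document}

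\title{On the complexity of binary polynomial optimization with literals over hypergraph classes closed under blow-ups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which hypergraphs make it hard to maximize a polynomial in binary variables and their complements.
Treewidth answers this question when the edges are small.
For edges of arbitrary size, several sufficient conditions for tractability are known, such as $\beta$-acyclicity.
We give a dichotomy, at the scale of subexponential time, for every class of hypergraphs that is closed under blow-ups, that is, under replacing nodes by copies.
The dividing line is a parameter that we call fixing depth.
If the members of size $N$ have fixing depth $N^{o(1)}$, then instances of size $L$ are solved in time $2^{L^{o(1)}}$, provided that the profits are polynomially bounded or that the edge profits are nonnegative.
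For every other such class this is impossible, assuming that 3-SAT requires circuits of size $2^{n^{\Omega(1)}}$.
The same dichotomy holds, with no complexity assumption, for the extension complexity of the polytope that models nonnegative edge profits.
The proof rests on a structure theorem that takes the place of the grid theorem.
\end{abstract}

\section{Introduction}

The structure of a polynomial in binary variables is usually recorded by a \emph{hypergraph} $G=(V,E)$.
The nodes in $V$ index the variables, and $E$ is a family of nonempty subsets of $V$, possibly with repetitions, on which monomials may be placed.
The \emph{size} of $G$ is $\|G\|:=|V|+|E|$, and its \emph{rank} is the largest cardinality of an edge.
Given integer profits $p$, \emph{binary polynomial optimization} is the problem
\begin{equation}\label{bpo}\tag{BPO}
\max \Big\{ \sum_{v\in V}p_vx_v+\sum_{e\in E}p_e\prod_{v\in e}x_v \ : \ x\in\{0,1\}^V \Big\}.
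\end{equation}
We mostly work with its version with literals, also called \emph{pseudo-Boolean optimization} \cite{dPKhaPB,dPKhaBeyond}.
Here each edge $e$ comes with a list $A_e\subseteq\{0,1\}^e$, which may be empty, and the problem is
\begin{equation}\label{pbo}\tag{PBO}
\begin{aligned}
\max &\quad \sum_{v\in V}p_vx_v+\sum_{e\in E}\ \sum_{a\in A_e}p_{e,a}\prod_{v\in e:\,a_v=1}x_v\prod_{v\in e:\,a_v=0}(1-x_v)\\
\text{s.t. } &\quad x\in\{0,1\}^V .
\end{aligned}
\end{equation}
Thus the profit $p_{e,a}$ is earned when the restriction $x|_e$ equals $a$.
For an instance $I$ over $G$, we write $\obj$ for the objective function and $L:=\|G\|+\sum_e|A_e|$ for the size, and we let $W\ge2$ bound the absolute values of the profits.
We call $I$ \emph{positive} if all $p_{e,a}$ are nonnegative; the $p_v$ may have any sign.
A positive instance is a linear program over the polytope
\[
P(I):=\conv\{(x,z)\text{ binary} \ : \ z_{e,a}=1\Rightarrow x|_e=a, \text{ for all } e\in E,\ a\in A_e\}.
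\]
The \emph{extension complexity} $\xc(P)$ is the least number of facets of a polytope that has $P$ as an affine image.
All logarithms are in base two.

Del Pia and Di Gregorio \cite{dPDiG} located the limit of tractability of \eqref{bpo} among acyclic hypergraphs.
They gave a strongly polynomial algorithm for $\beta$-acyclic hypergraphs, and showed that the problem is NP-hard for $\alpha$-acyclic ones.
Their work raises the question of where the limit lies among all hypergraphs.

On the algorithmic side, much is known.
Tractability under $\beta$-acyclicity also holds with literals \cite{BraCapMen,dPKhaPB}.
For \eqref{bpo} or its variants with literals, there are further algorithms for:
(i) bounded treewidth of the co-occurrence graph or of the incidence graph \cite{CraHanJau,CapdPDiG};
(ii) generalizations of nest point elimination \cite{Lan,dPKhaBeyond,Bor};
(iii) small mim-width, point-width, or projection-width, given a decomposition \cite{SaeTelVat,CarRomZiv,dPProj}.

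General lower bounds have required small rank.
Following \cite{ChaSreHar}, Del Pia and Khajavirad \cite{dPKhaBeyond} proved that \eqref{pbo} is intractable over every polynomial-time enumerable sequence of hypergraphs of treewidth $k$ and rank $O(\log k)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
The proof uses the grid theorem.
The bound on the rank cannot be dropped, since $\beta$-acyclic hypergraphs have unbounded treewidth.
For constraint satisfaction, Marx \cite{Marx} classified the hypergraph classes of unbounded rank with respect to fixed-parameter tractability.
That classification does not transfer to optimization, because it places $\alpha$-acyclic hypergraphs on the easy side.
The frontier for maximization problems of unbounded arity is left open by Carbonnel, Romero, and \v{Z}ivn\'y \cite{CarRomZiv}.

\subsection{An algorithm for hypergraphs of small fixing depth}

For an edge $e$, let $G-e$ be obtained from $G$ by deleting $e$.
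Let $G/e$ be obtained by removing the nodes of $e$ from $V$ and from every edge, and discarding the edges that become empty.
We define the \emph{fixing depth} $\fd(G)$ recursively, ignoring nodes that lie in no edge.
It is zero if $G$ has no edges.
It is the maximum over the connected components if $G$ is disconnected.
Otherwise,
\begin{equation}\label{eq:def}
\fd(G):=\min_{e\in E}\ \max\{\fd(G-e),\ 1+\fd(G/e)\}.
\end{equation}
The two terms reflect the two things that can happen to an edge.
If none of its monomials equals one, the edge contributes nothing.
If one of them does, we learn all the variables of the edge, and we pay for guessing the monomial.

\begin{theorem}\label{th:alg}
Let $I$ be an instance of \eqref{pbo} over a hypergraph of fixing depth $d$.
\begin{enumerate}[label=(\alph*)]
\item If $I$ is positive, it can be solved with $L^{O(d+1)}$ arithmetic operations on numbers of polynomial size.
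\item In general, $I$ can be solved in time $L^{O(d+1)}W^{O(1)}$.
\item We have $\xc(P(I))\le L^{O(d+1)}$.
\end{enumerate}
The algorithms need neither $d$ nor a decomposition as input.
\end{theorem}

The algorithm is a simple branching procedure, given in Section~\ref{sec:alg}.
We also show there that $\beta$-acyclic hypergraphs, and hypergraphs of bounded treewidth or mim-width, have polylogarithmic fixing depth.
On these classes the specialized algorithms are faster.
The interest of Theorem~\ref{th:alg} is that it has a converse.

\subsection{Settling the subexponential complexity for classes closed under blow-ups}

The \emph{blow-up} $G^{(t)}$ is obtained by replacing every node with $t$ copies, in $V$ and in each edge.
It amounts to allowing each variable more than two values.
A class $\cG$ is \emph{closed under blow-ups} if $G\in\cG$ implies $G^{(t)}\in\cG$ for all $t\ge1$.
The $\beta$-acyclic hypergraphs and the $\alpha$-acyclic hypergraphs are two such classes.
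We call $\cG$ \emph{shallow} if, for every $\varepsilon>0$, all $G\in\cG$ of sufficiently large size satisfy $\fd(G)\le\|G\|^{\varepsilon}$.

To obtain a statement without literals, we let $G^{[k]}$ be the hypergraph in which each edge $e$ of $G$ is replaced by all nonempty subsets of $e$ that miss at most $k$ of its nodes.
Our lower bounds on running time use the following weak form of the non-uniform exponential time hypothesis.
\begin{quote}
(H) There is $\gamma>0$ such that, for all large $n$, every Boolean circuit that decides 3-SAT on $n$ variables has size at least $2^{n^\gamma}$.
\end{quote}
The next theorem is our main result.

\begin{theorem}\label{th:main}
Let $\cG$ be a class of hypergraphs closed under blow-ups, and consider the following statements.
\begin{enumerate}[label=(\roman*)]
\item $\cG$ is shallow.
\item Instances $I$ of \eqref{pbo} over $\cG$ satisfy $\xc(P(I))\le2^{L^{o(1)}}$.
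\item Positive instances of \eqref{pbo} over $\cG$ can be solved in time $2^{L^{o(1)}}(\log W)^{O(1)}$.
\item All instances of \eqref{pbo} over $\cG$ can be solved in time $2^{L^{o(1)}}W^{O(1)}$.
\item For every fixed $k$, \eqref{bpo} over $\{G^{[k]}:G\in\cG\}$ can be solved in time $2^{L^{o(1)}}W^{O(1)}$.
\end{enumerate}
Statements (i) and (ii) are equivalent, and they imply the other three.
If (H) holds, all five statements are equivalent.
\end{theorem}

In particular, under (H), whenever some algorithm achieves (iii) or (iv) on such a class, the branching algorithm achieves it too.
If the class contains deep hypergraphs at every scale, as is assumed in \cite{ChaSreHar,dPKhaBeyond}, a weaker hypothesis rules out polynomial time.

\begin{theorem}\label{th:ppoly}
Let $\cG$ be closed under blow-ups.
Suppose that for every $k\ge2$ it contains a hypergraph of size $k^{O(1)}$ and fixing depth at least $k$.
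Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, there is no polynomial-time algorithm for \eqref{pbo} over $\cG$, even for positive instances with polynomially bounded profits.
\end{theorem}

To our knowledge, Theorem~\ref{th:main} is the first classification for this problem with no restriction on the rank.
We stress what it does not give.
It does not single out the polynomial classes among the shallow ones.
It does not classify \eqref{bpo} over an arbitrary class.
Unlike the small-rank result in \cite{dPKhaBeyond}, it uses blow-ups and a non-uniform hypothesis.
Finally, with negative edge profits our running time is polynomial in $W$, not in $\log W$.

The difficulty is to extract a hard problem from an arbitrary hypergraph of large fixing depth.
Grids are not a promising target.
For the related independent set problem, Bonnet and Chang \cite{BonCha} showed that hardness can occur without large induced grid minors; see also \cite{CzyMasPilRza}.
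We look instead for a \emph{switchboard}: a set of edges that can be turned on and off in exponentially many ways, each with its own system of walks.
Section~\ref{sec:structure} proves that large fixing depth forces a large switchboard.
Section~\ref{sec:hard} derives the lower bounds from it.

\section{An algorithm for hypergraphs of small fixing depth}\label{sec:alg}

The recursion \eqref{eq:def} combines two known ideas.
Without the term $\fd(G-e)$, it is essentially the hypertree-depth of Adler, Gaven\v{c}iak, and Klimo\v{s}ov\'a \cite{AdlGavKli}.
Charging for only one of two branches comes from the rank of decision trees \cite{EhrHau}, and so does our way of computing the parameter.

We first fix some notation.
Given $X\subseteq V$ and $F\subseteq E$, we obtain a \emph{section} of $G$ as follows.
Its edges are the nonempty sets $e\cap X$ with $e\in F$, and its nodes are those that lie in these edges.
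Edges keep their names, so the edge set $E(H)$ of a section $H$ is a subset of $E$.
For a node set $S$, we write $H[S]$ for the section of $H$ given by $S$ and $E(H)$, and we put $H\setminus S:=H[V(H)\setminus S]$.
We regard $H-e$, $H/e=H\setminus e$, and the components of $H$ as sections.

\begin{lemma}\label{lem:basic}
For every hypergraph $H$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\fd(H')\le\fd(H)$ for every section $H'$ of $H$.
\item $\fd(H)\le\max\{\fd(H-e),1+\fd(H/e)\}$ for every edge $e$.
\item $\fd(H)\le1+\fd(H\setminus\{v\})$ for every node $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (a) by induction on $|E(H)|$.
Each component of $H'$ is a section of a component of $H$, so we may assume that both are connected and have an edge.
Let $e$ attain the minimum in \eqref{eq:def} for $H$.
If $e\notin E(H')$, then $H'$ is a section of $H-e$.
Otherwise, $H'-e$ and $H'/e$ are sections of $H-e$ and $H/e$.
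In both cases the induction hypothesis gives (a).

For (b), the component that contains $e$ satisfies the bound by \eqref{eq:def} and (a), and the other components are sections of $H-e$.

For (c), we use induction on the number of edges that contain $v$.
If there is none, the claim is clear.
Otherwise we apply (b) to such an edge $e$, and note that $H/e$ and $(H-e)\setminus\{v\}$ are sections of $H\setminus\{v\}$.
\end{proof}

The following operation is used throughout our proofs.
To \emph{process} an edge $e$ of $H$, we replace $H$ by $H-e$ if $\fd(H-e)=\fd(H)$, and by $H/e$ otherwise.
In the second case we say that the step is \emph{paid}.
The edge $e$ disappears in both cases.
By Lemma~\ref{lem:basic}(b), any sequence of such steps decreases the fixing depth by at most the number of paid steps.

\subsection{Description of the algorithm}

We allow a constant term in the objective function.
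Let $I-e$ be the instance obtained from $I$ by deleting $e$ and its monomials.
For $a\in A_e$, let $I|a$ be obtained by substituting $x|_e=a$.
Up to nodes in no edge, these instances have hypergraphs $G-e$ and $G/e$, and their lists are no longer than those of $I$.
Algorithm~\ref{alg} computes the optimal value of a positive instance.

\begin{algorithm}[ht]
\caption{\texttt{Value($I$)}, for a positive instance $I$ over $G$}\label{alg}
\begin{algorithmic}[1]
\If{$G$ has no edges}
\State \Return the maximum of the affine function $\obj$.
\EndIf
\If{$G$ is disconnected, counting each node in no edge as a component}
\State Split $I$ along the components, and \Return the sum of their values.
\EndIf
\State Find an edge $e$ with $\fd(G/e)\le\fd(G)-1$.\label{line:find}
\State \Return the largest among \texttt{Value($I-e$)} and \texttt{Value($I|a$)}, for $a\in A_e$.\label{line:branch}
\end{algorithmic}
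\end{algorithm}

For profits of arbitrary sign, the same recursion computes the Laurent polynomial $Z_I:=\sum_x\xi^{\obj(x)}$ in an indeterminate $\xi$.
This polynomial is multiplicative over components, and line~\ref{line:branch} is replaced by
\begin{equation}\label{eq:ie}
Z_I=Z_{I-e}+\sum_{a\in A_e}(\xi^{p_{e,a}}-1)\,Z_{(I-e)|a}.
\end{equation}
This is the usual inclusion--exclusion step of model counting \cite{Iwa}.
The optimal value is the degree of $Z_I$.

\subsection{Examples}

In these examples, $n$ is the number of nodes and every node lies in an edge.

\begin{example}
A $\beta$-acyclic hypergraph has fixing depth at most $1+\log n$.
Indeed, it has a tree decomposition whose bags are its edges \cite{Fag}.
Hence there is an edge $e$ such that all components of $G/e$ have at most $n/2$ nodes.
Sections are again $\beta$-acyclic, so the bound follows from Lemma~\ref{lem:basic}(b) by induction on the number of edges.
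\end{example}

\begin{example}
Let $G$ have rank $q$, and let its co-occurrence graph have treewidth $w$ and treedepth $\tau$.
Lemma~\ref{lem:basic}(c) gives $\fd(G)\le\tau$, and \eqref{eq:def} gives $\tau\le q\fd(G)$.
The standard bounds on treedepth then yield
$(w+1)/q\le\fd(G)\le(w+1)(1+\log n)$.
The hard $\alpha$-acyclic instances in \cite{dPDiG} consist of a graph together with the edge $V$.
By Lemma~\ref{lem:basic}(a), this extra edge does not lower the fixing depth.
\end{example}

\begin{example}
Suppose that the incidence graph has mim-width at most $k$, a property inherited by sections, and that $n\ge2$.
Then $V\cup E$ can be split into two sides, each with at most $2n/3$ nodes, such that the incidences between the sides contain no induced matching of size $k+1$.
Call a node \emph{exposed} if it lies in an edge of the other side.
A minimal cover of the exposed nodes of one side by edges of the other side gives an induced matching.
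So some edge contains a fraction $1/(2k)$ of the exposed nodes.
We process that edge and repeat.
After $O(k\log n)$ paid steps no node is exposed, and each component lies on one side.
Therefore $\fd(G)=O(k\log^2n)$.
\end{example}

\subsection{Correctness and running time}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
If $I$ is positive, none of the values in line~\ref{line:branch} exceeds the optimum of $I$.
An optimal $x$ either satisfies $x|_e\in A_e$ or earns nothing from $e$, so one of these values equals the optimum.
Identity \eqref{eq:ie} holds because every $x$ contributes $\xi^{\obj(x)}$ to each side.

Next we explain how to test whether $\fd(H)\le d$.
For $d=0$ this is trivial.
For $d\ge1$, we pick a component $C$ of $H$, search recursively for an edge $e$ of $C$ with $\fd(C/e)\le d-1$, delete $e$, and repeat.
If $\fd(H)\le d$, such an edge always exists by Lemma~\ref{lem:basic}(a) and \eqref{eq:def}.
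Conversely, if all edges get deleted, then $\fd(H)\le d$ by Lemma~\ref{lem:basic}(b), applied in reverse order.
The test makes at most $|E|^2$ calls with parameter $d-1$.
Trying $d=1,2,\dots$, we can thus carry out line~\ref{line:find} in time $L^{O(d+1)}$.

Now consider one call of the algorithm, together with all calls reached from it by deletions and splits only.
Among them, each edge is chosen at most once.
They therefore create at most $L$ calls by substitution, and each of these has smaller fixing depth than the first call.
Hence there are $L^{O(d+1)}$ calls in total.
In the positive case, all numbers are at most $LW$ in absolute value.
In the general case, the polynomials have exponents in $[-LW,LW]$ and coefficients with $O(L)$ bits.
An optimal solution is found by fixing the variables one at a time, which does not increase the fixing depth.
This proves (a) and (b).

For (c) we follow the same recursion.
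Without edges, $P(I)$ is a cube.
A split expresses $P(I)$ as a Cartesian product, and $\xc$ is subadditive over products.
In line~\ref{line:branch}, every vertex of $P(I)$ lies in the face where all $z_{e,a}$ vanish, or in a face $x|_e=a$ with $a\in A_e$.
The first face is a copy of $P(I-e)$.
The second is a copy of the product of $P(I|a)$ with a cube of dimension at most $L$.
Finally, $\xc(\conv\bigcup_iP_i)\le\sum_i(\xc(P_i)+1)$ for any polytopes $P_i$ \cite{Bal}.
The bound on the number of calls gives (c).
\end{proof}

\section{Switchboards in hypergraphs of large fixing depth}\label{sec:structure}

A \emph{walk} is a sequence $v_1,f_1,v_2,\dots,f_{k-1},v_k$ of nodes and edges, where $k\ge1$ and $v_j,v_{j+1}\in f_j$.
It \emph{uses} the edges $f_j$, and it \emph{meets} every edge that contains one of the nodes $v_j$.
It \emph{lies in} a section if its nodes and the edges it uses belong to that section.
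Two walks are \emph{independent} if they have no common node and neither meets an edge used by the other.
For example, walks in different components of a section are independent.

Let $r$ be a positive multiple of three.
A \emph{triple} is a three-element subset of $[r]:=\{1,\dots,r\}$.
A \emph{switchboard of order $r$ and load $c$} consists of nodes $s_1,\dots,s_r$ and of an edge $e_\theta$ for every triple $\theta$, with the following property.
For every partition $\cT$ of $[r]$ into triples, there are walks $P_1,\dots,P_r$ such that:
\begin{enumerate}[label=(s\arabic*)]
\item\label{s1} if $i\in\theta\in\cT$, then $P_i$ goes from $s_i$ to a node of $e_\theta$;
\item\label{s2} if $\theta\notin\cT$, then no $P_i$ meets $e_\theta$;
\item\label{s3} every edge used by one of the walks is met by at most $c$ of them.
\end{enumerate}
The walks for different partitions need not be related in any way.

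\begin{theorem}\label{th:structure}
There is an absolute constant $C\ge1$ with the following property.
Let $G$ be a hypergraph of size $N$, and let $r$ be a positive multiple of three with $\log N\le r\le N$.
If
\[
\fd(G)>2^{C\sqrt{\log N\,\log r}},
\]
then $G$ has a switchboard of order $r$ and load $3\lceil\log N/\log r\rceil$.
\end{theorem}

For the rest of this section we fix $G$, $N$, and $r$, and we put
\[
\lambda:=\lceil\log N/\log r\rceil,\qquad \eta:=r^{-6}.
\]
We assume that $G$ has an edge and has \emph{no switchboard of order $r$ and load $3\lambda$}.
Our goal is to bound $\fd(G)$.

We use this assumption in two ways.
First, every section has edge weights under which many pairs of nodes are far apart.
Second, the edges met by many independent walks can be predicted from a short list.
Together, these facts give weights under which many pairs are far apart, while only few independent walks are long.
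We then cut the hypergraph along thin layers that few independent walks cross, and pay for each cut by induction.

\subsection{Two consequences of excluding a switchboard}

A \emph{weighting} is a vector $y\in\mathbb{R}^E_{\ge0}$ with $\sum_ey_e\le1$.
For $U\subseteq E$ we write $y(U):=\sum_{e\in U}y_e$.
The \emph{length} of a walk is the total weight of the edges of $G$ that it meets, each counted once.
For a section $H$ and $u,v\in V$, let $d_{H,y}(u,v)$ be the least length of a walk from $u$ to $v$ in $H$, and let it be one if there is no such walk.
This number is at most one, it is concave in $y$, and it does not decrease when $H$ is replaced by a section.
For nonempty $X\subseteq V$, let $\bar d_{H,y}(X)$ be its average over all $(u,v)\in X\times X$.

The first lemma is a version of the duality between flows and metrics, which is used for lower bounds in a similar way in \cite{Marx}.

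\begin{lemma}\label{lem:spread}
For every section $H$ and every nonempty $X\subseteq V$, there is a weighting $y$, supported on $E(H)$, with $\bar d_{H,y}(X)\ge\eta$.
\end{lemma}

\begin{proof}
Suppose not, and consider the following game.
One player picks a weighting supported on $E(H)$.
For every $(u,v)\in X\times X$, the other player either picks a walk from $u$ to $v$ in $H$ with distinct nodes and pays its length, or gives up and pays one.
The payoff is the average payment.
By the minimax theorem, the second player has a mixed strategy with expected payoff less than $\eta$ against every weighting.
We apply this to the zero vector and to the unit vectors.
For a uniformly random pair $(u,v)$, the strategy gives up with probability less than $\eta$, and it meets any fixed edge of $H$ with probability less than $\eta$.

For each $w\in V(H)$, fix an edge $e(w)$ of $H$ that contains $w$.
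Choose nodes $s_i$, for $i\in[r]$, and $w_\theta$, for all triples $\theta$, uniformly and independently from $X$.
Whenever $i\in\theta$, let $P_{i\theta}$ be the outcome of an independent run of the strategy on $(s_i,w_\theta)$.
There are at most $r^3/2$ such pairs $(i,\theta)$.
We consider three bad events.
\begin{itemize}
\item Some run gives up. This has probability at most $r^3\eta/2\le1/54$.
\item Some $P_{i\theta}$ meets $e(w_{\theta'})$, where $\theta'\ne\theta$ and $w_{\theta'}\in V(H)$.
Since $P_{i\theta}$ is independent of $w_{\theta'}$ as a random variable, this has probability at most $(r^3/2)(r^3/6)\eta=1/12$.
\item Some edge of $H$ is met by $\lambda$ walks $P_{i\theta}$ with distinct indices $i$ and distinct triples $\theta$.
Such walks are mutually independent random variables, so this has probability at most $N(r^3\eta/2)^\lambda\le Nr^{-\lambda}/2\le1/2$.
\end{itemize}
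Fix an outcome in which no bad event occurs, and put $e_\theta:=e(w_\theta)$.
Given a partition $\cT$, the walks $P_{i\theta}$ with $i\in\theta\in\cT$ satisfy \ref{s1} and \ref{s2}.
Any $3\lambda$ of them include $\lambda$ with distinct triples, so \ref{s3} holds with $c=3\lambda$.
We have found a switchboard, a contradiction.
\end{proof}

\begin{lemma}\label{lem:list}
For every integer $Q\ge1$ there is a family $\cU$ of subsets of $E$, with $\emptyset\in\cU$ and $\log|\cU|\le5Q^3r^7$, that has the following property.
For any set of at most $Q$ pairwise independent walks, some $U\in\cU$ contains every edge met by at least $r$ of them, and contains only edges met by at least one of them.
\end{lemma}

\begin{proof}
Fix $Z\subseteq V$ with $|Z|\le Q$.
A \emph{system} is a set of pairwise independent walks, one starting at each node of $Z$.
Let $\Omega$ be the set of pairs $(e,R)$ with $e\in E$, $R\subseteq Z$, and $|R|=r$.
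Each system defines a partial function on $\Omega$.
Its value at $(e,R)$ is $1$ if all the walks starting in $R$ meet $e$, it is $0$ if no walk of the system meets $e$, and it is undefined otherwise.
Let $\cC$ be the set of these partial functions.
A set $K\subseteq\Omega$ is \emph{shattered} by $\cC$ if every map $K\to\{0,1\}$ is the restriction of a member of $\cC$.

\begin{claim}\label{cl:vc}
Every shattered set has fewer than $Q^3r^3$ elements.
\end{claim}

\begin{cpf}[Proof of Claim~\ref{cl:vc}]
Suppose that $K$ is shattered and $|K|\ge Q^3r^3$.
Call a three-element subset of $Z$ \emph{poor} if it is contained in $R$ for fewer than $r^3$ pairs $(e,R)\in K$.
Fewer than $Q^3r^3$ pairs in $K$ have a poor subset in their second entry.
Hence some pair in $K$ has a second entry $\{s_1,\dots,s_r\}$ with no poor subset.
There are fewer than $r^3$ triples, so we can greedily choose distinct pairs $(e_\theta,R_\theta)\in K$, one for each triple $\theta$, such that $s_i\in R_\theta$ for all $i\in\theta$.

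Let $\cT$ be a partition of $[r]$ into triples.
Some system has value $1$ at $(e_\theta,R_\theta)$ for all $\theta\in\cT$, and value $0$ there for all $\theta\notin\cT$.
For $i\in\theta\in\cT$, we stop its walk from $s_i$ at a node of $e_\theta$.
These walks satisfy \ref{s1} and \ref{s2}.
Being independent, they satisfy \ref{s3} with $c=1$.
This is a switchboard, a contradiction.
\end{cpf}

We now extend the members of $\cC$ to few total functions.
The argument is due to Alon, Hanneke, Holzman, and Moran \cite{AloHanHolMor}, and we include it for completeness.
For $\cC'\subseteq\cC$, let $\sigma(\cC')$ be the number of sets shattered by $\cC'$.
It is positive exactly when $\cC'\ne\emptyset$.
For $\omega\in\Omega$, let $\cC'_{\omega,b}$ consist of the members of $\cC'$ with value $b$ at $\omega$.
Then
\begin{equation}\label{eq:sigma}
\sigma(\cC')\ge\sigma(\cC'_{\omega,0})+\sigma(\cC'_{\omega,1}).
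\end{equation}
Indeed, a set $K$ shattered by one of the two subfamilies avoids $\omega$ and is shattered by $\cC'$.
If it is shattered by both, then $\cC'$ also shatters $K\cup\{\omega\}$.

Given $\varphi\in\cC$, start with $\cC'=\cC$ and scan $\Omega$ in a fixed order.
At $\omega$, let $b$ maximize $\sigma(\cC'_{\omega,b})$, with $b=0$ in case of a tie.
If $\varphi(\omega)=1-b$, call $\omega$ a \emph{mistake}, output $1-b$, and replace $\cC'$ by $\cC'_{\omega,1-b}$.
Otherwise output $b$.
The output is a total function that extends $\varphi$, and it is determined by the set of mistakes.
We always have $\varphi\in\cC'$, and by \eqref{eq:sigma} each mistake at least halves $\sigma(\cC')$.
So there are at most $\log\sigma(\cC)$ mistakes.

Put $\mu:=\log(|\Omega|+1)\le(r+1)\log N\le2r^2$.
The set $\Omega$ has at most $2^{\mu k}$ subsets of size at most $k$.
Claim~\ref{cl:vc} thus gives $\log\sigma(\cC)\le\mu Q^3r^3$, and there are at most $2^{\mu^2Q^3r^3}\le2^{4Q^3r^7}$ outputs.
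For each output, we put into $\cU$ the set of all $e$ such that some pair $(e,R)$ receives the value $1$.
We do this for all of the at most $N^Q\le2^{Qr}$ choices of $Z$.
The choice $Z=\emptyset$ contributes the empty set, and $\cU$ has the required properties.
\end{proof}

\subsection{A weighting with few long independent walks}

We combine the two lemmas by multiplicative weights \cite{LitWar}.
Alternating between branching and collecting separators is an idea of Gartland and Lokshtanov \cite{GarLok}.
Here the separators are replaced by weightings, and the family $\cU$ decides where to branch.

\begin{proposition}\label{prop:weights}
Let $H_0$ be a section with node set $X\ne\emptyset$, and let $Q\ge1$ be an integer.
There are a section $H$ of $H_0$ and a weighting $y$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\fd(H)\ge\fd(H_0)-45Q^4r^7$;
\item $\bar d_{H,y}(X)\ge\eta$;
\item every set of at most $Q$ pairwise independent walks in $H$ has total length at most $r$.
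\end{enumerate}
\end{proposition}

\begin{proof}
Let $\cU$ be given by Lemma~\ref{lem:list}, and put
\[
D:=5Q^3r^7,\qquad \delta:=\frac1{3Q},\qquad M:=\frac D\delta=15Q^4r^7 .
\]
We maintain a section $H$, a vector $Y\in\mathbb{R}^E_{\ge0}$, and a set of \emph{live} members of $\cU$.
Initially $H=H_0$, $Y=0$, and all members are live.
Let $\Phi$ be the sum of $2^{Y(U)}$ over the live sets $U$, and let $\Phi_e$ be the same sum over the live sets that contain $e$.
We repeat the following until $M$ light steps have been made.
\begin{itemize}
\item \emph{Heavy step.} If some edge $e$ of $H$ has $\Phi_e\ge\delta\Phi$, we process $e$.
If this step is paid, the sets that contain $e$ cease to be live.
\item \emph{Light step.} Otherwise, we add to $Y$ the weighting given by Lemma~\ref{lem:spread} for $H$ and $X$.
\end{itemize}
The procedure ends, because every heavy step removes an edge.
Let $H$ be the final section and let $y:=Y/M$.
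Note that $y$ may be positive on edges that are no longer in $H$.
Property (b) holds because $\bar d$ is concave in the weighting and does not decrease when the section shrinks.

Consider a light step that adds the weighting $y'$.
It is supported on edges with $\Phi_e<\delta\Phi$.
Since $2^t\le1+t$ for $t\in[0,1]$, the new value of $\Phi$ is at most
$\Phi+\sum_ey'_e\Phi_e\le(1+\delta)\Phi\le2^{2\delta}\Phi$.
A paid step multiplies $\Phi$ by at most $1-\delta\le2^{-\delta}$, and the other heavy steps leave it unchanged.
If there are $w$ paid steps, then at the end
\begin{equation}\label{eq:phi}
\Phi\le2^{D+2\delta M-\delta w}=2^{3D-\delta w}.
\end{equation}
The empty set stays live, so $\Phi\ge1$.
Thus $w\le3M$, which proves (a).

By \eqref{eq:phi}, every set $U$ that is live at the end satisfies $y(U)\le3D/M=1/Q$.
Take at most $Q$ pairwise independent walks in $H$, and let $U$ be the set given for them by Lemma~\ref{lem:list}.
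These walks meet no edge that was processed in a paid step, because $H$ contains no node of such an edge.
Hence $U$ contains no such edge, and it is live.
Each edge outside $U$ is met by at most $r-1$ of the walks.
Their total length is therefore at most $(r-1)+Q\,y(U)\le r$.
\end{proof}

\subsection{Cutting along thin layers}

The next lemma shows that a family of walks is cheap to destroy if few of its members are independent and they all lie in a region of small fixing depth.

\begin{lemma}\label{lem:cut}
Let $H$ be a section, let $S\subseteq V(H)$, and let $\cP$ be a set of walks in $H[S]$ of which at most $\nu$ are pairwise independent.
There is a section $H'$ of $H$ in which no walk of $\cP$ lies, and such that $\fd(H')\ge\fd(H)-\nu\fd(H[S])$.
\end{lemma}

\begin{proof}
We start with $H'=H$.
For a component $K$ of $H'[S]$, let $\nu(K)$ be the largest number of pairwise independent walks of $\cP$ that lie in $K$.
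Put $\Psi:=\sum_K\nu(K)\fd(K)$.
Walks in different components are independent.
Hence initially $\Psi\le\nu\fd(H[S])$, and when $K$ is replaced by a section, the values of $\nu$ on the new components sum to at most $\nu(K)$.

While some walk of $\cP$ lies in $H'$, there is a component $K$ with $\nu(K)\ge1$.
We choose an edge $e$ of $K$ with $\fd(K/e)\le\fd(K)-1$, and we process $e$ in $H'$.
In $H'[S]$, this replaces $K$ by $K/e$ if the step is paid, and by $K-e$ otherwise.
The other components are unaffected.
So $\Psi$ never increases, and it decreases by at least one in each paid step.
Since $\Psi\ge0$, the lemma follows.
\end{proof}

For a real number $x\ge0$, let $\rho(x)$ be the largest fixing depth of a section of $G$ with at most $x$ nodes.
This function is nondecreasing, and it vanishes for $x<1$.
We derive a recurrence for it by region growing \cite{LeiRao}.
A recursion through thin barriers is also used for subpolynomial treewidth bounds in \cite{ChuCodFisLok}.

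\begin{proposition}\label{prop:rec}
Let $m\ge1$ be an integer and let $Q:=80mr^7$. For every $x\ge0$,
\[
\rho(x)\le46Q^4r^7+440r^{14}\rho(x/m)+\rho\big((1-\eta/4)x\big).
\]
\end{proposition}

\begin{proof}
Let $H_0$ be a section with node set $X$, where $1\le|X|\le x$.
Take $H$ and $y$ from Proposition~\ref{prop:weights}, and put $h:=r/Q=\eta/(80m)$.
Property (c) of that proposition gives the following fact.
\begin{quote}
$(*)$ Every set of pairwise independent walks in $H$, each of length more than $h$, has fewer than $Q$ members and has total length at most $r$.
\end{quote}
Call a section of $H$ \emph{narrow} if $d_{H,y}(u,v)<\eta/2$ for all its nodes $u,v$.
The empty section is narrow.
Since $\bar d_{H,y}(X)\ge\eta$, at least a fraction $\eta/2$ of the pairs in $X\times X$ have distance at least $\eta/2$.
So a narrow section has at most $\sqrt{1-\eta/2}\,|X|\le(1-\eta/4)x$ nodes.
We will find a narrow section that retains most of the fixing depth.

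Distinct one-node walks are independent.
By $(*)$, fewer than $Q$ of those in $H$ have length more than $h$.
We remove their nodes from $H$, and we let $H'$ be a component of largest fixing depth of the result, or the empty section if nothing remains.
By Lemma~\ref{lem:basic}(c), $\fd(H')\ge\fd(H)-Q$.

\begin{claim}\label{cl:round}
Let $J$ be a connected section of $H'$ that is not narrow.
Then $J$ has a section $J'$, connected or empty, with $\fd(J')\ge\fd(J)-40r^7\rho(x/m)$, such that one of the following holds:
$J'$ is narrow, or $J$ contains a walk of length at least $\eta/10$ that is independent of every walk in $J'$.
\end{claim}

\begin{cpf}[Proof of Claim~\ref{cl:round}]
Fix a node $o$ of $J$, and define the \emph{level} of a node $v$ of $J$ as $\ell(v):=d_{J,y}(o,v)$.
Appending a node of $J$ to a walk increases the length by at most $h$.
Thus $\ell(o)\le h$, and two nodes in a common edge of $J$ have levels that differ by at most $h$.
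A section of $J$ whose levels are all below $\eta/4$ is narrow.
In particular, $J$ has a node of level at least $\eta/4$.

For $j=0,\dots,2m-1$, define the \emph{layer}
\[
S_j:=\{v\in V(J) \ : \ b_j\le\ell(v)<b_j+4h\},\qquad\text{where } b_j:=\eta/8+5hj .
\]
Note that $b_j+4h<\eta/4$.
A \emph{crossing} of $S_j$ is a walk in $J[S_j]$ from a node of level less than $b_j+h$ to a node of level at least $b_j+3h$.
Its length is more than $2h$.
Let $\nu_j$ be the largest number of pairwise independent crossings of $S_j$.
No edge of $J$ has nodes in two layers, so crossings of different layers are independent.
By $(*)$,
\[
\sum_j\nu_j\le\frac r{2h}=40mr^7 .
\]
Fewer than $m$ layers have $\nu_j>40r^7$, and fewer than $m$ layers have more than $x/m$ nodes.
Fix a layer $S_j$ of neither kind, and apply Lemma~\ref{lem:cut} to $J$, $S_j$, and the crossings of $S_j$.
Let $J'$ be a component of largest fixing depth of the resulting section, or the empty section if nothing remains.
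Then $\fd(J')\ge\fd(J)-40r^7\rho(x/m)$.

Every walk in $J$ from a level below $b_j$ to a level at least $b_j+4h$ contains a crossing of $S_j$.
To see this, stop it at its first node of level at least $b_j+3h$, and start it just after the last earlier node of level below $b_j$.
Hence $J'$ contains no such walk.
It follows that either all levels in $J'$ are below $\eta/4$, or all are at least $\eta/8$.

In the first case $J'$ is narrow.
In the second case, take a walk in $J$ from $o$ to a node of level at least $\eta/4$, and stop it just before its first node of level at least $\eta/8-h$.
Its last node has level at least $\eta/8-2h\ge\eta/10$, so its length is at least $\eta/10$.
All its levels are below $\eta/8-h$, so no edge of $J$ contains both one of its nodes and a node of $J'$.
It is therefore independent of every walk in $J'$.
\end{cpf}

Starting from $H'$, we apply Claim~\ref{cl:round} until the current section is narrow.
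Each application that does not end the process yields a walk of length at least $\eta/10>h$, and these walks are pairwise independent.
By $(*)$ there are at most $10r/\eta=10r^7$ of them.
So we reach a narrow section after at most $11r^7$ applications.
Adding up the losses, we obtain
\[
\fd(H_0)\le45Q^4r^7+Q+11r^7\cdot40r^7\rho(x/m)+\rho\big((1-\eta/4)x\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:structure}]
Let $m:=\lceil2^{\sqrt{\log N\log r}}\rceil$, so that $m\ge r$.
We apply Proposition~\ref{prop:rec} $4r^7$ times, each time to the last term.
Since $(1-\eta/4)^{4r^7}\le\exp(-r)<1/N$, for $x\le N$ we get
\[
\rho(x)\le A+B\,\rho(x/m),\qquad\text{where } A:=184Q^4r^{14},\quad B:=1760r^{21}.
\]
With $k:=\lfloor\log N/\log m\rfloor$ we have $N/m^{k+1}<1$, and thus $\fd(G)=\rho(N)\le2AB^k$.
Now $\log A=O(\log m)$ and $k\log B=O(\log N\log r/\log m)$.
Both are $O(\sqrt{\log N\log r})$, as required.
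\end{proof}

\section{Hardness for hypergraphs of large fixing depth}\label{sec:hard}

We reduce from Exact Cover by 3-Sets (X3C), which is NP-complete \cite{GarJoh}.
An instance is a family $\cF$ of triples of $[r]$, and the question is whether $\cF$ contains a partition of $[r]$.
The reduction does not know the walks of the switchboard.
It leaves the optimizer to find them, and the copies of each node record which walks pass through it.

\begin{proposition}\label{prop:red}
Let $G$ have size $N$, and let a switchboard of order $r\le N$ and integer load $c\ge1$ be given.
For every family $\cF$ of triples, one can construct in time $N^{O(c)}$ an integer $\tau$ and a positive instance $I$ of \eqref{pbo}, over a blow-up of $G$, such that:
\begin{enumerate}[label=(c\arabic*)]
\item\label{c1} $L$ and $W$ are at most $N^{O(c)}$, and every member of a list $A_e$ has at most $4c$ ones;
\item\label{c2} the optimal value of $I$ equals $\tau$ if and only if $\cF$ contains a partition of $[r]$;
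\item\label{c3} if $\cF$ consists of all triples, then $\xc(P(I))\ge2^{\Omega(r)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each node $v$ gets $rN(|E|+1)$ copies, with variables $x_{v,i,j}$ and $x_{v,i,j,f}$, for $i\in[r]$, $j\in[N]$, and $f\in E$.
The \emph{variables of an edge} are those of all copies of its nodes.
Let $T_i$ be the union of the edges $e_\theta$ with $i\in\theta\in\cF$.

Given a binary vector $x$, we call $(v,i,j)$ a \emph{token} if $x_{v,i,j}=1$.
It is meant to say that $v$ is the $j$-th node of the $i$-th walk.
The token is \emph{open} if $v\notin T_i$.
An edge $f$ \emph{forwards} an open token $(v,i,j)$ if $v\in f$, the edge $f$ is the only one with $x_{v,i,j,f}=1$, and there is a token $(v',i,j+1)$ with $v'\in f$.
This condition involves only the variables of $f$.

Let $g_f(x)$ be the number of tokens forwarded by $f$ if at most $4c$ variables of $f$ equal one, and let $g_f(x):=0$ otherwise.
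Let $b_\theta(x)$ be one if all variables of $e_\theta$ vanish, and zero otherwise.
We define
\[
\obj(x):=r\bigg[\sum_{i\in[r]}x_{s_i,i,1}-\sum_{i\in[r]}\sum_{j\in[N]}\sum_{v\notin T_i}x_{v,i,j}+\sum_{f\in E}g_f(x)\bigg]+\sum_{\theta\in\cF}b_\theta(x).
\]
The functions $g_f$ and $b_\theta$ are nonnegative, and they vanish when more than $4c$ variables of their edge equal one.
So this is a positive instance that satisfies \ref{c1}, and it can be written down in time $N^{O(c)}$.
Put $\tau:=r^2+|\cF|-r/3$ and $\cT(x):=\{\theta\in\cF:b_\theta(x)=0\}$.

\begin{claim}\label{cl:sound}
Every $x$ satisfies $\obj(x)\le\tau$. If equality holds, then $\cT(x)$ is a partition of $[r]$.
\end{claim}

\begin{cpf}[Proof of Claim~\ref{cl:sound}]
Each open token is forwarded by at most one edge, so the bracket is at most $r$.
If it is smaller, then $\obj(x)\le r^2-r+|\cF|<\tau$.
Otherwise all $(s_i,i,1)$ are tokens, and all open tokens are forwarded.
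For each $i$, take a token $(v,i,j)$ with $j$ largest.
It is not forwarded, so $v\in T_i$, and hence $i$ belongs to a triple of $\cT(x)$.
Thus $\cT(x)$ covers $[r]$.
It has at least $r/3$ members, with equality only if it is a partition.
The claim follows from $\obj(x)=r^2+|\cF|-|\cT(x)|$.
\end{cpf}

\begin{claim}\label{cl:complete}
For every partition $\cT\subseteq\cF$ of $[r]$, there is $x$ with $\obj(x)=\tau$ and $\cT(x)=\cT$.
\end{claim}

\begin{cpf}[Proof of Claim~\ref{cl:complete}]
Among the walks that satisfy \ref{s1}--\ref{s3} for $\cT$, choose $P_1,\dots,P_r$ with the fewest steps in total.
No walk repeats a node.
Moreover, no walk has three nodes in an edge $f$ used by one of the walks.
Otherwise we could shorten it through $f$, which creates no new used edge and makes no walk meet a new edge.

If $P_i=v_1,f_1,\dots,f_{k-1},v_k$, we set $x_{v_j,i,j}:=1$ for $j\le k$ and $x_{v_j,i,j,f_j}:=1$ for $j<k$.
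All other variables are zero.
A used edge is met by at most $c$ walks, in at most two nodes each, so at most $4c$ of its variables equal one.
The last token of each walk is not open, by \ref{s1}.
Hence every open token is forwarded by a used edge, and the bracket equals $r$.
Finally, \ref{s1} and \ref{s2} give $\cT(x)=\cT$.
\end{cpf}

The two claims prove \ref{c2}.
For \ref{c3}, consider the face of $P(I)$ on which the linearized objective function equals its maximum $\tau$.
At a vertex $(x,z)$ of this face we have $\obj(x)=\tau$, and every $z_{e,a}$ with positive profit equals its monomial.
In particular $z_{e_\theta,0}=b_\theta(x)$.
By the two claims, the map $(x,z)\mapsto(1-z_{e_\theta,0})_\theta$ sends this face onto the convex hull of the incidence vectors of all partitions of $[r]$ into triples.

In the latter polytope, take the face that uses only triples with exactly two elements in $[2r/3]$.
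Forgetting the third element of each triple maps this face linearly onto the perfect matching polytope of the complete graph on $2r/3$ nodes.
That polytope has extension complexity $2^{\Omega(r)}$, by Rothvoss \cite{Rot}.
Passing to faces and affine images does not increase extension complexity, so \ref{c3} follows.
\end{proof}

One more observation is needed for the statement without literals.

\begin{lemma}\label{lem:trim}
For every hypergraph $G$ and every $k\ge0$, we have $\fd(G^{[k]})\le(k+1)\fd(G)$.
\end{lemma}

\begin{proof}
We prove $\fd(H')\le(k+1)\fd(H)$ whenever each edge $e'$ of $H'$ is assigned to an edge $e\supseteq e'$ of $H$ with $|e\setminus e'|\le k$.
We use induction on $|E(H)|+|E(H')|$.
We may assume that $H'$ has an edge and that $H$ is connected.
Choose $e$ with $\fd(H/e)\le\fd(H)-1$.
If no edge is assigned to $e$, we replace $H$ by $H-e$.
Otherwise, let $e'$ be assigned to $e$.
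The bound holds for $H'-e'$ by induction.
By Lemma~\ref{lem:basic}(c) and induction,
\[
1+\fd(H'/e')\le1+k+\fd(H'\setminus e)\le1+k+(k+1)\fd(H/e)\le(k+1)\fd(H).
\]
Lemma~\ref{lem:basic}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Statement (i) implies (ii), (iii), and (iv) by Theorem~\ref{th:alg}.
It implies (v) by Theorem~\ref{th:alg} and Lemma~\ref{lem:trim}, since $\|G^{[k]}\|\ge\|G\|$.

Suppose that (i) fails.
Then there are $\varepsilon\in(0,1)$ and hypergraphs $G\in\cG$, of arbitrarily large size $N$, with $\fd(G)\ge N^\varepsilon$.
Let $\kappa:=(\varepsilon/2C)^2$, and let $r$ be the largest multiple of three not exceeding $N^\kappa$.
For large $N$ we have $r\ge N^{\kappa/2}\ge\log N$ and $2^{C\sqrt{\log N\log r}}\le N^{\varepsilon/2}$.
By Theorem~\ref{th:structure}, $G$ has a switchboard of order $r$ and constant load $c:=3\lceil2/\kappa\rceil$.
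The instances of Proposition~\ref{prop:red} are then over members of $\cG$, and their size, profits, and construction time are $r^{O(1)}$.
By \ref{c3}, statement (ii) fails.

Assume in addition that (iii) or (iv) holds.
We build $G$, the nodes $s_i$, and the edges $e_\theta$ into a circuit.
By \ref{c2}, for infinitely many $r$ we obtain circuits of size $2^{r^{o(1)}}$ for X3C on $r$ elements.
There is a constant $q$ such that 3-SAT on $n$ variables reduces in polynomial time to X3C on at most $n^q$ elements, and an X3C instance can be padded with disjoint triples.
Taking $n:=\lfloor r^{1/q}\rfloor$ contradicts (H).

Finally, assume instead that (v) holds.
We complement all variables in the instance of Proposition~\ref{prop:red}, whose hypergraph we denote by $G^{(t)}$.
By \ref{c1}, each monomial now has at most $4c$ factors of the form $1-x_v$.
Multiplying them out gives, up to a constant term, an instance of \eqref{bpo} over $(G^{(t)})^{[4c]}$ with size and profits $r^{O(1)}$.
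Statement (v) with $k=4c$ contradicts (H) as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ppoly}]
The given hypergraphs satisfy $\fd(G)\ge\|G\|^\varepsilon$ for a fixed $\varepsilon>0$.
The $k$-th one has size at least $k$, by Lemma~\ref{lem:basic}(c).
As in the previous proof, for large $k$ it has a switchboard of order $k^{\Omega(1)}$ and constant load.
For X3C on $r_0$ elements, choose $k=r_0^{O(1)}$ so that this order is at least $r_0$, and take the hypergraph and its switchboard as advice.
After padding, Proposition~\ref{prop:red} is a polynomial-time reduction to positive instances over $\cG$ with polynomially bounded profits.
A polynomial-time algorithm for these instances would give $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{proof}

\begin{remark}
Closure under blow-ups is not needed if the variables have arbitrary finite domains, as in the Max-CSP model of \cite{CarRomZiv}, provided that a unary term is allowed on every variable.
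Algorithm~\ref{alg} works for any domain.
In Proposition~\ref{prop:red}, we can merge the copies of a node into one variable, which ranges over their assignments with at most $4c$ ones.
Claim~\ref{cl:complete} remains valid for $r\ge6$.
Indeed, \ref{s2} then implies that no $s_i$ lies in any $e_\theta$, so every node of a walk lies in a used edge.
Thus, under (H), Max-CSP with unary terms over an arbitrary class of hypergraphs can be solved in time $2^{n^{o(1)}}$, where $n$ is the input length, if and only if the class is shallow.
\hfill$\diamond$
\end{remark}

\end{document}
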